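# Counting Sign Tests: Matching exponents for the projection of polytopes in halfspace representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of determinant signs needed to project a polytope, given by $q$ inequalities in $\mathbb{R}^{d+k}$, onto $\mathbb{R}^d$, for fixed $d$ and $k$. Suppose that the projection has $n_f$ facets, each with a preimage of dimension at most $d-1+n$. Equality Set Projection (ESP) spends $\mathcal{O}(q^2)$ per facet when $n=0$ and comes with no such bound when $n>0$. For algorithms that read the input only through the signs of its minors, we prove unconditionally that $\Omega(q^{n+1-\epsilon})$ tests per facet are necessary in the worst case, for any $\epsilon>0$, once $d$ is a large enough constant. This holds even for simple polytopes and randomised algorithms. Conversely, $\mathcal{O}(q^{n+1}n_f+q^2\log q)$ expected tests suffice. The upper bound counts tests only, not running time.

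## 1 Introduction

A projection can have far fewer facets than the worst case allows, and one would like to pay only for the facets that occur. The ESP algorithm of Jones, Kerrigan and Maciejowski [9] achieves this when every facet of the projection is the image of a face of the same dimension. It walks from facet to facet and solves about $q$ linear programs at each, which costs $\mathcal{O}(q^2)$ per facet in fixed dimension. If the preimage of a facet has $n>0$ surplus dimensions, ESP calls itself recursively and the guarantee is lost. We call $n$ the *excess*.

Two questions arise. When the excess is zero, can the cost per facet be made almost independent of $q$, perhaps after polynomial preprocessing? And what must be paid for each unit of excess?

We answer both for algorithms whose decisions rest on signs of minors of the input matrix. Over all fixed dimensions, and up to an additive $\mathcal{O}(q^2\log q)$, the optimal exponent of $q$ in the number of tests per facet is

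$$n+1 .$$

Thus one of the two factors of $q$ in the bound for ESP can be removed from the test count, and the other cannot. Each unit of excess costs one further factor. In the extreme case $n=k$, eliminating $k$ variables can require $\Omega(q^{k+1})$ tests when the projection has only $\mathcal{O}(q^{\epsilon})$ facets, with $d$ depending on $k$ and $\epsilon$.

These lower bounds use no complexity hypothesis, but they do not cover algorithms that evaluate other predicates. For unrestricted algorithms in growing dimension, we show that a smaller exponent would give a faster algorithm for a version of the Orthogonal Vectors problem.

### 1.1 Related Work

Amenta and Ziegler [3] outlined an output-sensitive projection method for polytopes in general position, and ESP relaxes their assumptions. The method of Ponce et al. [14] examines all sets of $k+1$ inequalities. Our bound for $n=k$ shows that this exponent is unavoidable in the sign-test model, even for small outputs. Avis and Jordan [4] describe current practice for Fourier elimination with redundancy removal.

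The closest hardness result is due to Tiwary [15], who proved that it is coNP-complete to decide whether a given list of inequalities describes a projection. His proof needs unbounded dimension and does not address non-degenerate inputs. Like him, we add constraints to a known polytope and ask whether the projection changes. We know of no earlier lower bound in fixed dimension that exceeds the combined input and output size by a power of $q$. Unconditional bounds are of added interest now that several standard hypotheses, including 3SUM and ETH, have been reported false [2, 12].

Sign tests are the *sidedness queries* of Erickson and Seidel [7] and Erickson [6], extended to minors of all sizes. We follow their strategy of building one input with many nearby inputs that few tests can distinguish from it. Erickson's convex hull bound does not exceed the worst-case number of facets, whereas we must keep the output far smaller than the bound. Our coefficients are powers of a large number, so that minors are governed by optimal matchings. This device comes from tropical linear programming; see [1]. Range-searching methods, such as Chan's for convex hulls [5], use other predicates and lie outside the model.

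The upper bound combines the facet search of ESP with the halving algorithm of learning theory [10]. Using a count of possible sign patterns to save tests goes back at least to Fredman [8].

Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 compares them and treats unrestricted algorithms, and Section 7 concludes. Appendix A expresses two standard routines in terms of sign tests.

### Notation

We write $[R]\triangleq\{0,\dots,R-1\}$. For a set $\mathsf E$ of row indices, $A_{\mathsf E}$ is the corresponding submatrix of $A$. Inequalities are also called rows. Constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on $d$ and $k$, except in Section 6.2.

## 2 Projections and Sign Tests

### 2.1 Equality Sets and Excess

The input is a real matrix $A=[\,C\;\;D\;\;b\,]$ with $q$ rows and $N\triangleq d+k+1$ columns. It defines

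$$P\triangleq\{(x,y)\in\mathbb R^d\times\mathbb R^k \mid Cx+Dy\le b\},\qquad Q\triangleq\pi(P),$$

where $\pi(x,y)=x$. The input is *admissible* if $P$ is bounded and $b>0$, so that the origin is an interior point.

For a set $\rho$ of rows, $P_\rho$ is the face on which all of them are tight. Following [9], the *equality set* of a face of $P$ consists of all rows that are tight throughout it. The equality set of a face $F$ of $Q$ will mean that of its preimage $\pi^{-1}(F)\subseteq P$.

**Definition 1.** *(Excess) The excess of a facet $F$ of $Q$ is $\dim\pi^{-1}(F)-(d-1)$. The excess of $P$ is the largest excess of a facet of $Q$.*

A facet with equality set $\mathsf E$ has excess $k-\operatorname{rank}D_{\mathsf E}$ [9, Lem. 31]. Excess zero is the non-degenerate case of [9].

### 2.2 The Model

**Definition 2.** *(Sign test) A sign test returns the sign of the determinant of a chosen square submatrix of $A$. A sign-test algorithm accesses $A$ only through such tests, and must output the equality sets of the facets of $Q$. Its cost is the number of tests.*

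The facet inequalities are recovered from this output by linear algebra [9, Prop. 21]. The linear programs in [9] are posed in derived coordinates, so they are not literally sign tests. However, the same facet search can be run in the model at the same cost (Remark 13).

## 3 Outline of the Results

**Theorem 3.** *(Lower bound) Fix integers $k\ge1$, $0\le n\le k$, $s\ge1$ and $0\le t\le(k-n)s$, and let $d=2t+2(n+1)s$. For every integer $R\ge2$ there is an admissible simple polytope $P\subset\mathbb R^d\times\mathbb R^k$ of excess at most $n$, with*

$$q=\Theta(R^s),\qquad n_f=\mathcal O(R^{t+1}),$$

*that has the following property. Any sign-test algorithm that is correct with probability at least $2/3$ on each admissible simple polytope of excess at most $n$ makes at least*

$$\frac{R^{\,t+(n+1)s}}{3\cdot2^N}=\Omega\big(q^{\,n+1-1/s}\,n_f\big)$$

*expected tests on $P$.*

Three cases are worth recording.

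- Take $n=0$ and $t=ks$. Even without degeneracy, no bound $\mathcal O(q^{c}+q^{1-\epsilon}n_f)$ holds with $c$ and $\epsilon>0$ independent of the dimensions.
- Take $n=k$ and $t=0$. Then $\Omega(q^{k+1})$ tests are needed although $n_f=\mathcal O(q^{1/s})$.
- Take $n=k=s=1$. Projecting from $\mathbb R^5$ to $\mathbb R^4$ needs $\Omega(q^2)$ tests although $n_f=\mathcal O(q)$.

**Theorem 4.** *(Upper bound) Fix $d$ and $k$. There is a randomised sign-test algorithm, correct on every run for all admissible inputs, whose expected cost on inputs of excess at most $n$ is*

$$\mathcal O(q^{n+1}n_f+q^2\log q).$$

*There is another whose expected cost is $\mathcal O(q^{k+1}+q\,n_f+q^2\log q)$.*

To compare the two theorems, consider algorithms that are correct on all admissible inputs of excess at most $n$. Let $T_{d,k,n}(q,h)$ be their best worst-case expected cost on those inputs that have at most $q$ rows and satisfy $n_f\le h$.

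**Corollary 5.** *Let $0\le n\le k$, and let $c$ be real with $0<c\le k$ and $n+c\ge1$. Put $e\triangleq\min\{n+1+c,\;k+1\}$. Then $T_{d,k,n}(q,q^c)=\mathcal O(q^e\log q)$ for every $d$. For every $\epsilon>0$ there is a $d$ such that $T_{d,k,n}(q,q^c)=\Omega(q^{e-\epsilon})$.*

## 4 Lower Bound

We build two chains of inequalities with common ends. One passes through the eliminated variables and the other through the retained variables. Each way of combining the first chain is implied, with a very small margin, by a way of combining the second. Any one implication can be broken by changing the rows that take part in it, and a minor can detect the change only if it contains all of those rows.

### 4.1 Chain Systems

Let $m\triangleq k-n$, and let $y_0$ and $y_{k+1}$ stand for given affine functions of $x$. A *chain system* has two kinds of rows.

- For each *level* $i=1,\dots,k+1$ there are one or more rows $y_i\ge\alpha y_{i-1}+f(x)$, with $\alpha>0$ and $f$ affine.
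- There are *side rows* $g(x)+\gamma y_m\le0$, with $\gamma>0$ and $g$ affine. If $m=0$, any inequality in $x$ alone is a side row.

Put $\varphi_0\triangleq y_0$, and let $\varphi_i(x)$ be the maximum of $\alpha\varphi_{i-1}(x)+f(x)$ over the rows of level $i$. Since each $\alpha$ is positive, $\varphi_i$ is a maximum of affine functions, one for each choice of a row from each of the levels $1,\dots,i$. Let $Q_0$ be the set of $x$ that satisfy all side rows with $y_m=\varphi_m(x)$.

**Lemma 6.** *Let a chain system define a full-dimensional polytope $P$. Then $P$ has excess at most $n$, and the following hold.*

1. *If $\varphi_{k+1}<y_{k+1}$ on $Q_0$, then $Q=Q_0$ and no facet of $Q$ has a row of level $k+1$ in its equality set.*
2. *If $\varphi_{k+1}>y_{k+1}$ at some $x\in Q_0$, then some facet inequality of $Q$ fails at $x$, and that facet has a row of level $k+1$ in its equality set.*

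*Proof.* On $P$ we have $y_i\ge\varphi_i(x)$ for all $i$, and $y_{i-1}>\varphi_{i-1}(x)$ implies $y_i>\varphi_i(x)$. For $x\in Q_0$, the point $\hat x\triangleq(x,\varphi_1(x),\dots,\varphi_k(x))$ satisfies every row outside level $k+1$. Hence

$$Q=\{x\in Q_0\mid\varphi_{k+1}(x)\le y_{k+1}\}.$$

At a boundary point $x$ of $Q$, one of these finitely many continuous inequalities is tight. So either $y_m=\varphi_m(x)$ throughout the fibre over $x$, or $y_{k+1}=\varphi_{k+1}(x)$. In both cases $y_1,\dots,y_m$ are determined by $x$. The fibre therefore has dimension at most $k-m=n$, which bounds the excess.

In case 1 we get $Q=Q_0$, and every row of level $k+1$ is slack at $\hat x$ for every $x\in Q$.

In case 2 we have $x\notin Q$, so some facet inequality fails at $x$. By linear programming duality, it is a nonnegative combination of rows in the equality set of that facet. One of these rows fails at $\hat x$, and it must be of level $k+1$. □

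### 4.2 The Polytopes

Let $B\triangleq t+(n+1)s$. Partition $\{1,\dots,B\}$ into sets $J_1,\dots,J_{k+1}$ with $|J_i|\le s$ for $i\le m$ and $|J_i|=s$ for $i>m$. Empty sets are allowed. Within each $J_i$, give the elements $j$ the weights $w_j=1,R,R^2,\dots$. For a vector $a$ of digits write $w(a)\triangleq\sum_jw_ja_j$. This map is injective on each $[R]^{J_i}$. Define

$$W\triangleq(R-1)\sum_{j=1}^Bw_j,\qquad r\triangleq B+k+1\ge3,\qquad K\triangleq W+2r,\qquad M\triangleq4KR .$$

Every coefficient will be a power of a number $\omega$, up to sign. The symbol $\langle e\rangle$ denotes a *marked* coefficient $\omega^{e+\theta}$. Each occurrence of the symbol in (1)–(5), in each row or coordinate, receives its own $\theta$ from the list $3^{-1},3^{-2},\dots,3^{-L}$, where $L$ is the number of occurrences. Put $\eta\triangleq3^{-L}/(8r)$. We choose $\omega$ last, large enough for the finitely many comparisons below.

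The retained variables are $x=(u_1,\dots,u_B,v_1,\dots,v_B)$. Set $y_0=v_0=1$ and $y_{k+1}=v_B$. Level $i$ has one row for each $a\in[R]^{J_i}$:

$$H_{i,a}:\qquad y_i\ge\omega^{w(a)}y_{i-1}-\sum_{j\in J_i,\;a_j>0}\langle K(4a_j+1)\rangle\,u_j. \tag{1}$$

The side rows are, for $1\le j\le B$ and $p\in[R]$,

$$V_{j,p}:\qquad v_j\ge\omega^{w_jp+\eta_j}v_{j-1}-\langle4Kp\rangle\,u_j+\langle-M\rangle\,y_m, \tag{2}$$

$$u_j\ge\langle-M\rangle\,y_m, \tag{3}$$

$$\langle M\rangle\ge\sum_{j=1}^B\big(\langle0\rangle u_j+\langle0\rangle v_j\big)+\langle-M\rangle\,y_m. \tag{4}$$

There are $B$ rows (3) and one row (4). In (2), $\eta_1\triangleq(2r-1)\eta$ and $\eta_j\triangleq0$ for $j>1$, and the term in $u_j$ is omitted when $p=0$. If $m=0$, the term in $y_m$ is omitted from $V_{1,p}$ and from (4), which already have a constant term. These rows define $P$.

For each $\tau\in[R]^B$ we obtain a polytope $P^\tau$ by making two changes.

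- For every $i$, multiply the coefficient of $y_{i-1}$ in $H_{i,\tau|J_i}$ by $\omega^{2\eta}$.
- For every $j$, multiply the coefficient of $v_{j-1}$ in $V_{j,\tau_j}$ by $\omega^{-2\eta}$.

We call these $r$ rows the *rows of $\tau$*. Different vectors $\tau$ have different sets of rows. Finally, define the point $z^\circ$ by

$$u_j=\langle0\rangle,\qquad v_j=\langle2k+2j\rangle,\qquad y_i=\langle2i\rangle\qquad(1\le j\le B,\ 1\le i\le k). \tag{5}$$

**Lemma 7.** *The sets $P$ and $P^\tau$ are bounded, all their points have positive coordinates, and $z^\circ$ satisfies all their rows strictly.*

*Proof.* The rows $H_{i,0}$ give $1\le y_1\le\dots\le y_k\le v_B$. The rows $V_{j,0}$ and (3) give $v_j>0$ and $u_j>0$. Row (4) then bounds all variables.

At $z^\circ$, every term $\langle-M\rangle y_m$ is less than one, so (3) and (4) are strict. Consecutive variables in either chain have ratio at least $\omega^{5/3}$, so $H_{i,0}$ and $V_{j,0}$ are strict. In every other row the first term on the right is at most $\omega^K$, and a term of size at least $\omega^{4K}$ is subtracted. □

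The inputs presented to the algorithm are $P$ and the $P^\tau$, translated so that $z^\circ$ becomes the origin. They are admissible by Lemma 7. We continue to calculate in the original coordinates.

### 4.3 Their Projections

**Lemma 8.** *The polytope $P$ is in case 1 of Lemma 6, and every $P^\tau$ is in case 2.*

*Proof.* Consider $P$, and let $x\in Q_0$ and $p\in[R]^B$. Since $\varphi_m\ge1$, we have $u>0$. Drop the positive terms in $y_m$ from $V_{1,p_1},\dots,V_{B,p_B}$ and substitute each row into the next. This gives

$$v_B\ \ge\ \omega^{w(p)+(2r-1)\eta}-\sum_{p_j>0}\omega^{W+4Kp_j+1}u_j\ >\ \omega^{w(p)}-\sum_{p_j>0}\omega^{K(4p_j+1)}u_j .$$

The last expression is at least the affine piece of $\varphi_{k+1}$ selected by $p$, because every multiplier $\omega^{w(a)}$ is at least one. As $p$ is arbitrary, $\varphi_{k+1}(x)<v_B$.

Now consider $P^\tau$. Let $\alpha_j$ be the coefficient of $v_{j-1}$ in its row $V_{j,\tau_j}$, and define $x$ by

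$$u_j=\omega^{-K(4\tau_j+2)},\qquad v_j=2\alpha_jv_{j-1}.$$

The product $\alpha_1\cdots\alpha_j$ has exponent $\sum_{l\le j}w_l\tau_l+(2r-1-2j)\eta$, which lies between $0$ and $W+1$. Also $1\le\varphi_m(x)\le\omega^{W+1}$. Hence every term $\langle-M\rangle\varphi_m(x)$ is at most $\omega^{-K(4R-2)}\le u_j\le1$. It follows that (3) and (4) hold.

If $p\le\tau_j$, the right side of $V_{j,p}$ is at most $\alpha_jv_{j-1}+1\le v_j$. If $p>\tau_j$, its first term is at most $2^B\omega^{W+1}$ and the subtracted term is at least $\omega^{2K}$, so the right side is negative. Thus $x\in Q_0$.

In the piece of $\varphi_{k+1}$ selected by $\tau$, each subtracted term is at most $\omega^{W+1}\omega^{1-K}$. Therefore

$$\varphi_{k+1}(x)\ \ge\ \omega^{w(\tau)+(2k+2)\eta}-1\ >\ 2^B\omega^{w(\tau)+(2k+1)\eta}\ =\ v_B .$$

□

### 4.4 Their Minors

Append to the matrix of $P$, and of each $P^\tau$, the $d+k$ rows $(e_l^T,\ z^\circ_l)$, where $e_l$ is the $l$th unit vector. These rows are not constraints; they serve to handle the translation. Every nonzero entry of the resulting *extended matrix* is plus or minus a power of $\omega$. The positions and signs of these entries do not depend on $\tau$.

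Form the bipartite graph on rows and columns whose edges are the nonzero entries. The *weight* of an oriented simple cycle is the alternating sum of the exponents along it.

**Lemma 9.** *No cycle has weight zero, either for $P$ or for $P^\tau$. A cycle that does not visit all rows of $\tau$ has weights of the same sign for $P$ and $P^\tau$.*

*Proof.* Write the weight as $\lambda+\lambda'$, where $\lambda'$ collects the multiples of $\eta$. Then $\lambda$ is the same for $P$ and $P^\tau$, and it is an integer multiple of $3^{-L}$.

The changes made for $\tau$ contribute at most $2r\eta$ to $|\lambda'|$. All entries containing $\eta_1$ lie in one column, so they contribute $0$ or $\pm\eta_1$. Thus $|\lambda'|\le4r\eta<3^{-L}$, and both claims hold if $\lambda\ne0$.

Suppose that $\lambda=0$. A nonempty signed sum of distinct numbers $3^{-l}$, $l\ge1$, is never an integer, so the cycle uses no marked entry. Only the rows (1) and (2) have two unmarked entries. Regard each such row as an edge between the two corresponding columns, with the constant column called $y_0=v_0$. The result is a ring

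$$y_0,\ y_1,\ \dots,\ y_k,\ v_B,\ v_{B-1},\ \dots,\ v_1,\ y_0$$

of length $r$, each of whose links is a bundle of parallel edges.

A simple cycle in this graph either consists of two parallel edges or goes once around the ring. In the first case $\lambda\neq0$, because the integers $w(a)$, or $w_jp$, are distinct within a bundle. So the cycle goes around the ring. With a suitable orientation, its weight is the sum of the exponents of the multipliers in its rows (2), minus the corresponding sum for its rows (1).

As $\lambda=0$, this weight is $(2r-1)\eta$ for $P$. For $P^\tau$ it is $(2r-1-2\nu)\eta$, where $\nu$ is the number of rows of $\tau$ on the cycle. This is never zero, and it is positive unless $\nu=r$. □

**Lemma 10.** *The polytopes $P$ and $P^\tau$ are simple. A sign test that does not involve all rows of $\tau$ has the same answer on the translates of $P$ and $P^\tau$.*

*Proof.* Take a square submatrix of the extended matrix. The nonzero terms of its determinant correspond to perfect matchings. If there are none, the determinant vanishes for both polytopes.

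Otherwise, choose a matching with the largest exponent sum. Any other matching is obtained from it by switching along disjoint cycles. No single switch increases the sum, so by Lemma 9 each one strictly decreases it. The largest term is therefore unique, and it gives the sign of the determinant for large $\omega$. If the submatrix misses a row of $\tau$, then each switch has the same sign for $P$ and $P^\tau$. The same term then dominates in both.

Translation subtracts $[\,C\;\;D\,]z^\circ$ from $b$, so it does not affect minors that omit the last column. For a minor that uses the last column, adjoin the appended row $(e_l^T,z_l^\circ)$ for each omitted column $l$, and take all $N$ columns. The same column operation turns the adjoined rows into $(e_l^T,0)$. Hence the translated minor equals a minor of the extended matrix, up to a fixed sign. This proves the second claim.

For simplicity, suppose that the rows tight at a point $z$ of one of the polytopes are linearly dependent, and let $I$ be a minimal dependent set of them. Since they are tight at a common point, the dependence includes the last column. By the first part of the proof, $I$ cannot be matched into the columns. Hall's theorem and minimality show that $I$ is supported on at most $|I|-1$ columns. Its rank is $|I|-1$, so every vector in its kernel vanishes on those columns. But $(z,-1)$ is in the kernel and has no zero entry, by Lemma 7. □

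*Proof of Theorem 3.* By Lemmas 6, 7 and 10, the translates of $P$ and $P^\tau$ are admissible, simple and of excess at most $n$. They have $\Theta(R^s)$ rows. By Lemma 8, the projection of $P$ is $Q_0$. There are $BR+B+1$ side rows and $\varphi_m$ has at most $R^t$ pieces, so $n_f\le(BR+B+1)R^t$.

By Lemmas 6 and 8, the correct outputs for $P$ and $P^\tau$ differ. With the random choices fixed, Lemma 10 shows that the two runs agree until a test involves all rows of $\tau$. The run on $P$ must therefore make such a test with probability at least $1/3$. A test involves at most $N$ rows, so it serves at most $2^N$ vectors $\tau$. Summing over the $R^B$ vectors gives the bound. □

## 5 Upper Bound

As in ESP, we list candidate ridges in each known facet and cross them to reach new facets. A candidate that leads to nothing new has a certificate of constant size. The main step is to guess such certificates instead of searching for them.

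For every listed facet we keep its equality set $\mathsf E$ and a *basis* $\beta\subseteq\mathsf E$ of the row space of $A_{\mathsf E}$. Thus $|\beta|\le N$ and $P_\beta=P_{\mathsf E}$.

### 5.1 Candidates

Let $F$ be a facet of $Q$, or $Q$ itself, with equality set $\mathsf E$ and basis $\beta$. Put $n_F\triangleq k-\operatorname{rank}D_{\mathsf E}$. For $F=Q$ we have $\mathsf E=\emptyset$ and $n_F=k$.

Restrict the rows of $D$ outside $\mathsf E$ to the nullspace of $D_{\mathsf E}$. If a set $\sigma$ of them is minimally dependent, with positive coefficients $\lambda_i$, we call $\rho=\beta\cup\sigma$ a *candidate* of $F$. Since $|\sigma|\le n_F+1$, Cramer's rule identifies all candidates with $\mathcal O(q^{n_F+1})$ tests.

**Lemma 11.** *For each candidate $\rho$, the face $P_\rho$ is the preimage of a possibly empty face of $F$ other than $F$. Every facet of $F$ arises in this way.*

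*Proof.* Add the slacks of the rows of $\sigma$ with weights $\lambda_i$. On the affine hull of $P_{\mathsf E}$, the sum is an affine function of $x$ alone. It is nonnegative on $P_{\mathsf E}$, and its zero set there is $P_\rho$. It is not identically zero because $\sigma\cap\mathsf E=\emptyset$. By Farkas' lemma, the nonnegativity of all these functions defines $F$ within its affine hull. So every facet of $F$ occurs. □

### 5.2 Shooting

**Lemma 12.** *Given the equality set $\mathsf H$ of a nonempty face $G\neq Q$ of $Q$, a facet containing $G$ can be found with $\mathcal O(q)$ expected tests. If $G$ is not a facet, two distinct such facets can be found. Two initial facets can be found at the same cost.*

*Proof.* Let $\Lambda$ be the set of $\lambda\ge0$ supported on $\mathsf H$ with $\lambda^TD=0$ and $\lambda^Tb=1$. It is bounded because $b>0$. By duality, $\{\lambda^TC\mid\lambda\in\Lambda\}$ is the face of the polar of $Q$ that corresponds to $G$. Its vertices correspond to the facets containing $G$.

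Let $\xi=(1,\delta,\dots,\delta^{d-1})^T$ with $\delta>0$ infinitesimal. Maximising $\pm\lambda^TC\xi$ over $\Lambda$ selects the lexicographically largest and smallest vertices. These differ unless $G$ is a facet. The dual programs are

$$\min_{\mu,\,y}\ \mu\qquad\text{subject to}\qquad D_{\mathsf H}\,y-\mu\,b_{\mathsf H}\le\mp C_{\mathsf H}\,\xi .$$

Lemma 15 in Appendix A gives the support $\sigma$ of an optimal $\lambda$. The face $P_\sigma$ is the preimage of the selected facet, and Lemma 16 gives its equality set. For the initial facets, let $\mathsf H$ consist of all rows, so that the image of $\Lambda$ is the whole polar. □

### 5.3 Guessing Certificates

Call a candidate $\rho$ of $F$ *covered* if $P_\rho=\emptyset$, or if $P_\rho\subseteq P_{\beta'}$ for the basis $\beta'$ of a listed facet other than $F$. Signs prescribed on a set of minors *certify* $\rho$ if this statement about the index sets holds for every admissible matrix with those signs. By Lemma 16, a covered candidate has a certificate of at most $\kappa=\kappa(d,k)$ minors, which can be found with $\mathcal O(q)$ expected tests.

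A *pattern* is the list of signs of all minors of an admissible $q\times N$ matrix. A family of $p$ real polynomials of degree at most $N$ in $v$ variables takes at most $\mathcal O(pN)^v$ sign vectors [13]. Here $p=\mathcal O(q^N)$ and $v=qN$, so there are $2^{\mathcal O(q\log q)}$ patterns.

Let $\mathcal V$ be the set of patterns that agree with all tests made so far. It is kept throughout the computation and always contains the true pattern. It can therefore be halved only $\mathcal O(q\log q)$ times.

---

**Algorithm 5.1** Processing a face

**Input:** A listed facet $F$, or $F=Q$.

**Output:** An extended list of facets, for which every candidate of $F$ is covered.

For each candidate $\rho$ of $F$:

1. While there is a set $\Gamma$ of at most $\kappa$ minors on which more than half of the patterns in $\mathcal V$ certify $\rho$, test $\Gamma$. If the answers certify $\rho$, pass to the next candidate.
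2. Compute the equality set of $P_\rho$, or find that $P_\rho$ is empty (Lemma 16).
3. If $\rho$ is covered, find and test a certificate (Lemma 16).
4. Otherwise apply Lemma 12 to $\pi(P_\rho)$ and list the new facets.

---

*Proof of Theorem 4.* For the first algorithm, find two initial facets and process every listed facet once.

In step 4, the face $\pi(P_\rho)$ lies in no listed facet other than $F$. Lemma 12 returns a facet other than $F$ that contains it. This facet is new, and $\rho$ becomes covered. By Lemma 11, processing $F$ therefore lists all neighbours of $F$. The facet graph is connected for $d\ge2$, and there are only two facets for $d=1$. Hence all facets are found.

Each iteration of step 1 costs at most $\kappa$ tests. It either finishes a candidate or removes more than half of $\mathcal V$.

Each execution of steps 2–4 costs $\mathcal O(q)$ expected tests. At most $n_f$ executions end in step 4. Suppose that one ends in step 3 with a certificate on $\Gamma$. When step 1 ended, at most half of the patterns in $\mathcal V$ certified $\rho$ on $\Gamma$. Now all surviving patterns do, so $\mathcal V$ has been halved.

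There are $\mathcal O(q^{n+1}n_f)$ candidates. The expected total is therefore

$$\mathcal O(q^{n+1}n_f+q\log q)+\mathcal O(n_f+q\log q)\cdot\mathcal O(q),$$

which is the first bound.

For the second algorithm, process only $F=Q$. Lemma 11 shows that all facets are listed, and the same count applies with $\mathcal O(q^{k+1})$ candidates. □

**Remark 13.** *Step 1 can be carried out by quantifier elimination over the reals, but we know no polynomial-time implementation. Omitting steps 1 and 3, and running step 4 only for uncovered candidates, gives an expected polynomial-time algorithm with $\mathcal O(q^{n+2}n_f)$ tests. For $n=0$, this is the search of ESP at its original cost of $\mathcal O(q^2)$ per facet.*

## 6 Complexity Analysis

### 6.1 Sign-Test Algorithms

*Proof of Corollary 5.* The hypotheses give $e\ge2$ and $e\ge1+c$. The better of the two bounds in Theorem 4 is then $\mathcal O(q^e\log q)$.

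For the lower bound, choose $s$ with $cs\ge1$ and $2/s\le\epsilon$, and put $t=\min\{(k-n)s,\ \lfloor cs\rfloor-1\}$. Apply Theorem 3 with $R=\lfloor\gamma q^{1/s}\rfloor$, where $\gamma>0$ is a small constant. The polytope has at most $q$ rows, and its projection has at most $q^c$ facets. It requires $\Omega(q^{n+1+t/s})$ tests, and $n+1+t/s\ge e-\epsilon$. □

### 6.2 Unrestricted Algorithms

The same exponent appears outside the model when $d$ may grow. In the $(k+1)$-*Orthogonal Vectors* problem we are given $k+1$ lists of $R$ vectors in $\{0,1\}^\Delta$. The question is whether one vector can be chosen from each list so that no coordinate equals one in all of them. For $k=1$, a running time of $R^{2-\epsilon}\operatorname{poly}(\Delta)$ would refute the Orthogonal Vectors hypothesis, which originates in [16].

**Proposition 14.** *Fix $k\ge1$, $0\le n\le k$ and $0<\epsilon<1$. Suppose that a deterministic algorithm computes the facet inequalities of $Q$, for all $d$ and all admissible rational inputs of excess at most $n$, in time $q^{n+1-\epsilon}n_f$ times a polynomial in $d$ and the bit length of an entry. Then $(k+1)$-Orthogonal Vectors can be solved in time $R^{k+1-\epsilon}\operatorname{poly}(\Delta)$.*

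*Proof.* Let $d=(k+1)\Delta$ and $x=(x^1,\dots,x^{k+1})$, with each $x^i\in\mathbb R^\Delta$. For $a\in\{0,1\}^\Delta$ put

$$\delta_a(x^i)\triangleq\sum_{a_j=0}x^i_j+\sum_{a_j=1}(1-x^i_j).$$

Form a chain system with $m=k-n$, $y_0=0$ and $y_{k+1}=d-\frac12$. Level $i$ consists of $y_i\ge y_{i-1}$ and the rows $y_i\ge y_{i-1}+\Delta-\delta_a(x^i)$ for $a$ in list $i$. Write each of the inequalities $0\le x^i_j\le1$ and $\sum_ix^i_j\le k$ as $g(x)\le0$, and include the side row

$$g(x)\le\frac{m\Delta-y_m}{4d^2}.$$

The system is bounded. The point $x^i_j=\frac13$, $y_i=\frac34i\Delta$ satisfies it strictly, so a translation makes it admissible. Its excess is at most $n$ by Lemma 6.

If a solution exists, take it as $x$. Then $\varphi_i(x)=i\Delta$ for all $i$, so $x\in Q_0$ and we are in case 2 of Lemma 6.

Suppose that no solution exists. On $Q_0$ we have $g(x)\le1/(4d)$ for every $g$, since $\varphi_m\ge0$. Every choice $a^1,\dots,a^{k+1}$ has a common coordinate equal to one, and so $\sum_i\delta_{a^i}(x^i)\ge\frac34$. The corresponding piece of $\varphi_{k+1}$ is at most $d-\frac34$. A piece that uses some row $y_i\ge y_{i-1}$ is at most $d-\Delta+\frac14$. Thus we are in case 1.

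The set $Q_0$ is defined by an explicit list of at most $3d(R+1)^m$ inequalities. Run the algorithm for the time allowed for that many facets. By Lemma 6, there is no solution exactly when it stops and every output inequality is a positive multiple of one on the list. This can be checked by sorting. Since $q=\mathcal O(R+\Delta)$, the total time is $R^{n+1-\epsilon+m}\operatorname{poly}(\Delta)$. □

## 7 Conclusion

In the sign-test model, the cost of projection is governed by the excess, the quantity that triggers the recursion of ESP. Over all fixed dimensions, the optimal exponent per facet is $n+1$, apart from an additive $\mathcal O(q^2\log q)$. The lower bound holds already for simple polytopes.

Two gaps remain. The lower bound approaches the exponent $n+1$ as $d$ grows, and we have not determined the exponent for each individual $d$. The upper bound saves tests by means of expensive bookkeeping, so it does not settle whether the running time of ESP can be reduced to nearly $q$ per facet.

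## A Linear Programming by Sign Tests

**Lemma 15.** *Consider a linear program with $\mathcal O(q)$ constraints and fewer than $N$ variables that is not unbounded. Suppose that, up to signs and repetition of rows, its matrix is a submatrix of $A$ and its right side is the corresponding part of $b$ or of $C\xi$, with $\xi$ as in Lemma 12. Suppose also that its objective is, up to sign, a coordinate or a row of its matrix. Then $\mathcal O(q)$ expected tests yield either an optimal basis with the signs of its multipliers, or an infeasible subsystem of at most $N$ constraints.*

*Proof.* Add symbolic bounds $|z_l|\le M_l$ with $M_1\gg M_2\gg\dots\gg1$, and break ties lexicographically. In fixed dimension, the algorithm of [11] solves the program with an expected $\mathcal O(q)$ violation tests and basis computations, each involving $\mathcal O(1)$ constraints.

By Cramer's rule, each operation is decided by the signs of $\mathcal O(1)$ determinants formed from these constraints, the objective and unit vectors. Expand such a determinant in the symbols $M_l$ and $\delta^j$. Each coefficient is a known multiple of a minor of $A$, or a known constant. The first nonzero coefficient gives the sign.

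A basis may contain symbolic bounds, but their multipliers vanish because some optimum lies strictly inside the box. A subsystem that is infeasible within arbitrarily large boxes is itself infeasible. □

**Lemma 16.** *Let $\rho$ and $\beta$ be sets of at most $2N$ rows of an admissible input. With $\mathcal O(q)$ expected tests one can find the equality set of $P_\rho$, or find that $P_\rho$ is empty. If $P_\rho=\emptyset$, or if $P_\rho\subseteq P_\beta$, then at the same cost one can find at most $\kappa(d,k)$ minors whose signs force that statement.*

*Proof.* Use Lemma 15 to find a vertex of $P_\rho$ or an infeasible subsystem. In the first case, maintain a set $Y$ of vertices of $P_\rho$ and a set $T$ of rows known to be tight on $P_\rho$. Initially $Y$ contains that vertex and $T$ is empty.

With $\mathcal O(q)$ tests, look for a row that is tight on $Y$ but lies outside the row space of $A_T$. If there is none, the rows tight on $Y$ form the equality set. Otherwise maximise the slack of that row over $P_\rho$. If the maximum is zero, add the row to $T$. If not, add the optimal vertex to $Y$. Each round increases $\operatorname{rank}A_T$ or $\dim\operatorname{aff}Y$, so there are at most $2N$ rounds.

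If $\emptyset\ne P_\rho\subseteq P_\beta$, maximise the slack of each row of $\beta$. The optimal bases contain no symbolic bounds, since $P_\rho$ is bounded. The minors within such a basis and its objective row show that the multipliers have the correct signs and that the optimum is zero. If $P_\rho=\emptyset$, the minors within a minimal infeasible subsystem give the signs of a Farkas certificate. In both cases the number of minors depends only on $N$. □
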